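# ON REGULARIZATION WITH A MOVING CENTRE FOR BILEVEL MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a monotone variational inequality in a reflexive Banach space, posed on the closure of the set of parameters for which a monotone equation is solvable. Popov's regularized small-parameter method is known to converge strongly when the solution of least norm lies in this set or can be approached from it at a known rate. We move the centre of regularization by a cutting-plane rule and obtain strong convergence to a solution as soon as *some* solution has such a property. We keep Popov's monotonicity and maximality assumptions and impose a standard qualification condition, but need no coercivity, no interior points and no coordination of two small parameters. For problems with an attained solution, a variant replaces maximality at the lower level by demicontinuity and a Hölder error bound. Planar examples show that, with the centre fixed at the origin, no local rule for choosing the parameters gives the same result.

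**Keywords:** Monotone operators, bilevel variational inequalities, improper optimization problems, Tikhonov regularization, cutting planes, strong convergence.

## 1. INTRODUCTION

Consider real reflexive Banach spaces $X$, $Y$, a monotone mapping $F:X\to2^{X^*}$ and a mapping $A:X\times Y\to Y^*$. We seek $s\in Q$ such that, for some $f\in F(s)$,

$$\langle f,z-s\rangle\ge0\quad\forall z\in Q,\tag{1}$$

where

$$Q=\operatorname{cl}\Omega,\qquad \Omega=\{x\in X: A(x,y)=0\text{ for some }y\in Y\}.\tag{2}$$

Denote the solution set by $S$ and its element of least norm by $\tilde x$. A solution is *attained* if it lies in $\Omega$. In applications to improper problems, an attained solution is an optimal correction that actually makes the equation solvable.

Popov [11] approached (1)-(2) through the systems

$$A(x,y)=0,\qquad \alpha B(x,y)+\beta J_q(x)+F(x)\ni0,\tag{3}$$

where $B$ completes $A$ to a monotone mapping and $J_q$ is a duality mapping. Let $G$ be the operator obtained from $B$ by eliminating $y$ (see Section 3). Theorems 4 and 5 of [11] give strong convergence to $\tilde x$ when $\alpha,\beta\to+0$ in a coordinated way. They assume that $X$ is uniformly convex, $G$ is maximal monotone, $\Omega$ has interior points, and $F$ is bounded, demicontinuous and coercive. In addition, either $\tilde x$ must be attained, or a function $\omega$ must be known such that, for $s=\tilde x$,

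$$\forall\sigma\in(0,1]\ \ \exists x^\sigma\in\Omega\ \ \exists g^\sigma\in G(x^\sigma):\quad \|x^\sigma-s\|<\sigma,\quad\|g^\sigma\|<\omega(\sigma).\tag{4}$$

Our main result, Theorem 2, asks for this last property at just one solution, which may be arbitrary and unknown. It also removes coercivity, boundedness and interior points, and it permits $\beta=1$ with any $\alpha_n\to+0$. The auxiliary systems remain of the form (3), except that the regularizing term is centred at a point computed from the earlier steps. The limit solves (1)-(2), and it equals $\tilde x$ when the method is given an estimate (4) for $\tilde x$. In general we do not claim that the limit is attained or has least norm.

Rate conditions for the regularization of variational inequalities with perturbed sets go back to Mosco [9]. Finite-dimensional lexicographic inequalities are treated in [12]. For schemes with a vanishing term in Hilbert spaces, weak or ergodic convergence under summability conditions is proved in [1] and, for hierarchical inequalities, in the recent paper [5]. Strong convergence by means of cuts is an idea of Haugazeau [7], developed in [15], [2], and the accumulation of affine minorants is due to Kelley [8]. In [7], [15], [2] the cuts are known to contain the solution set. Our cuts hold only up to an error with an unknown factor, and the rule for the centre estimates this factor as it goes.

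Section 2 collects the facts we need. Section 3 describes the auxiliary systems and their weak limits, and Section 4 contains the main theorem. Section 5 treats operators $G$ that need not be maximal. Section 6 shows what cannot be improved.

## 2. NOTATION AND KNOWN FACTS

Throughout, the norm of $X$ is strictly convex and has the H-property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Uniformly convex norms qualify, and every reflexive space has an equivalent norm of this kind [16]. Renorming changes neither $S$ nor the meaning of strong convergence.

For $q>1$ put
$$J_q(x)=\{j\in X^*:\langle j,x\rangle=\|x\|^q,\ \|j\|=\|x\|^{q-1}\},\qquad J=J_2.$$
We write $D(T)$ and $\operatorname{Gr}T$ for the domain and graph of $T$, and $N_Q$ for the normal cone mapping of $Q$. A set $C\subset X$ is *absorbing* if $\bigcup_{\lambda>0}\lambda C=X$.

The following facts concern maximal monotone mappings $T,T'$ in a reflexive space (see [14]).

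1. If $D(T)-D(T')$ is absorbing, then $T+T'$ is maximal monotone [13].

2. The set $\operatorname{cl}D(T)$ is convex, and $T+\beta J_q(\cdot-p)$ is surjective for all $\beta>0$ and all $p$.

3. If the convex hull of $D(T)$ has interior points, then so does $D(T)$, and $T$ is locally bounded at these points. If $x_n\to x$, $f_n\rightharpoonup f$ and $f_n\in T(x_n)$, then $f\in T(x)$.

We also use two sources of maximal monotone mappings.

4. An everywhere defined demicontinuous monotone mapping is maximal monotone.

5. In a Hilbert space, a monotone mapping with nonempty domain $D$ has a maximal monotone extension whose domain lies in the closed convex hull of $D$ [3, Chapter 21].

## 3. THE AUXILIARY SYSTEMS AND THEIR WEAK LIMITS

We start from the extended monotonicity condition of [11].

**Assumption 1.** A mapping $B:X\times Y\to X^*$ is given such that, for all $x,x'\in X$ and $y,y'\in Y$,
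$$\langle B(x,y)-B(x',y'),x-x'\rangle+\langle A(x,y)-A(x',y'),y-y'\rangle\ge0.$$

The mapping $G(x)=\{B(x,y):A(x,y)=0\}$ is then monotone, and $D(G)=\Omega$.

**Assumption 2.** The mappings $F$ and $G$ are maximal monotone, and $D(F)-\Omega$ is absorbing.

The last requirement is automatic when $D(F)=X$, as in [11]. By Facts 1 and 2, $Q$ is convex and $F+N_Q$ is maximal monotone. Hence $S=(F+N_Q)^{-1}(0)$ is closed and convex.

By the same facts, for any $\alpha_n,\beta_n>0$ and any *centre* $p_n\in X$, the system

$$A(x,y)=0,\qquad \alpha_nB(x,y)+\beta_nJ(x-p_n)+F(x)\ni0\tag{5}$$

has a solution $(x_n,y_n)$. With $g_n=B(x_n,y_n)$, this means

$$f_n+\alpha_ng_n+\beta_nj_n=0,\qquad f_n\in F(x_n),\quad g_n\in G(x_n),\quad j_n\in J(x_n-p_n).\tag{6}$$

For $z\in\Omega$ and $g\in G(z)$, the monotonicity of $G$ and $J$ gives

$$\langle f_n,x_n-z\rangle=\langle\alpha_ng_n+\beta_nj_n,z-x_n\rangle\le\big(\alpha_n\|g\|+\beta_n\|z-p_n\|\big)\|x_n-z\|.\tag{7}$$

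A standard use of the uniform boundedness principle takes the place of the boundedness of $F$.

**Lemma 1.** Let Assumptions 1, 2 hold, and let $f_n\in F(x_n)$ be arbitrary sequences such that
$$\sup_n\frac{\langle f_n,x_n-z\rangle}{1+\|x_n\|}<\infty\quad\forall z\in\Omega.$$
Then $\sup_n\|f_n\|/(1+\|x_n\|)<\infty$.

**Proof:** For $a\in D(F)$, $f\in F(a)$ and $z\in\Omega$ we have
$$\langle f_n,a-z\rangle\le\langle f,a-x_n\rangle+\langle f_n,x_n-z\rangle.$$
So the functionals $f_n/(1+\|x_n\|)$ are bounded above at each point of an absorbing set. They are therefore pointwise bounded on $X$, and the Banach–Steinhaus theorem applies. ♦

**Lemma 2.** Let Assumptions 1, 2 hold. Suppose that $\{x_n\}$ is bounded, $f_n\in F(x_n)$, $g_n\in G(x_n)$, $\alpha_n\to+0$ and $e_n:=f_n+\alpha_ng_n\to0$. Then

$$\limsup_n\langle f_n,x_n-z\rangle\le0\quad\forall z\in Q,\tag{8}$$

and all weak cluster points of $\{x_n\}$ belong to $S$.

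**Proof:** For $z\in\Omega$ and $g\in G(z)$,
$$\langle f_n,x_n-z\rangle\le(\alpha_n\|g\|+\|e_n\|)\|x_n-z\|\to0.$$
By Lemma 1 the sequence $\{f_n\}$ is bounded, so (8) extends from $\Omega$ to $Q$.

Let $\bar x$ be a weak cluster point. It lies in the closed convex set $Q$. Take $z\in Q\cap D(F)$, $f\in F(z)$ and $\nu\in N_Q(z)$. From $\langle f,z-x_n\rangle\ge\langle f_n,z-x_n\rangle$ and (8) we get $\langle f,z-\bar x\rangle\ge0$. Also $\langle\nu,z-\bar x\rangle\ge0$. The maximality of $F+N_Q$ now gives $0\in(F+N_Q)(\bar x)$. ♦

It follows that the convergence properties in Theorems 1–3 of [11] survive a movement of the centre.

**Theorem 1.** Let Assumptions 1, 2 hold, and let $x_n$ be obtained from (5) with $\alpha_n\to+0$ and $\beta_n(1+\|p_n\|)\to0$.

(a) If $S=\emptyset$, then $\|x_n\|\to\infty$.

(b) Suppose that, for some $\breve x\in\Omega$, the lower limit of $\langle f,x-\breve x\rangle/\|x\|$ as $\|x\|\to\infty$, $x\in\Omega$, $f\in F(x)$, is positive. Then $\{x_n\}$ is bounded and its weak cluster points lie in $S$.

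(c) Suppose that $F$ is strongly monotone with constant $\mu>0$. Alternatively, suppose that $F=\partial\phi$, where $\phi$ is continuous and strictly convex on $X$, $\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $z_n\rightharpoonup z$, $\phi(z_n)\to\phi(z)$ imply $z_n\to z$. Then $x_n$ converges strongly to the unique solution.

**Proof:** Along any bounded subsequence of $\{x_n\}$ we have $\beta_nj_n\to0$, so Lemma 2 applies to it. This proves (a). By (7), $\langle f_n,x_n-\breve x\rangle\le o(1)\|x_n-\breve x\|$, which excludes unbounded subsequences and proves (b).

In both cases of (c), the condition of (b) holds for any $\breve x$ in the nonempty set $\Omega\cap D(F)$, and $F$ is strictly monotone. Hence $S=\{s\}$ and $x_n\rightharpoonup s$. The number $\langle f_n,x_n-s\rangle$ majorizes $\mu\|x_n-s\|^2$ in the first case and $\phi(x_n)-\phi(s)\ge0$ in the second. It remains to use (8). ♦

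## 4. STRONG CONVERGENCE WITH A MOVING CENTRE

Call $w:[0,\infty)\to[1,\infty)$ a *gauge* if $w$ is nondecreasing, $w(t)/t$ is nonincreasing, and $w(t)/t\to0$ as $t\to\infty$. The simplest gauge is $w\equiv1$. Fix a gauge and define

$$\psi(s)=\sup_{(z,g)\in\operatorname{Gr}G}\frac{\langle g,s-z\rangle}{(1+\|z\|)\,w(\|g\|)},\qquad S_w=\{s\in S:\psi(s)<\infty\}.$$

For $w\equiv1$ this function comes from the work of Coodey and Simons [6], [13]. The method will never evaluate it.

**Assumption 3.** The set $S_w$ is nonempty.

By the next lemma, one attained solution secures this assumption for every gauge. Moreover, every point of $Q$ satisfies (4) with some $\omega$, so every solvable problem satisfies Assumption 3 for some gauge.

**Lemma 3.** Let Assumption 1 hold.

(a) If $s\in\Omega$ and $\bar g\in G(s)$, then $\psi(s)\le\|\bar g\|(1+\|s\|)/w(0)$.

(b) If $s$ satisfies (4), then $\psi(s)\le1+\|s\|$ for the gauge
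$$w_\omega(t)=1+\inf_{0<\sigma\le1}\big(\sigma t+\omega(\sigma)\big).$$

**Proof:** Let $(z,g)\in\operatorname{Gr}G$. Part (a) follows from $\langle g,s-z\rangle\le\langle\bar g,s-z\rangle$. The function $w_\omega$ is clearly a gauge, and for $0<\sigma\le1$,
$$\langle g,s-z\rangle\le\sigma\|g\|+\langle g^\sigma,x^\sigma-z\rangle\le\big(\sigma\|g\|+\omega(\sigma)\big)(1+\|s\|)(1+\|z\|).$$
Taking the infimum over $\sigma$ proves (b). ♦

**The method.** Put $p_1=0$. At step $n$, choose $\alpha_n,\beta_n>0$, solve (5), and with the notation (6) set

$$d_n=\alpha_n\beta_n^{-1}\,w(\|g_n\|)\,(1+\|x_n\|).\tag{9}$$

The next centre is

$$p_{n+1}=\arg\min_{p\in X}\big\{\|p\|^2+h_n(p)\big\},\qquad h_n(p)=\max\Big\{1+\|p\|,\ \max_{k\le n}\frac{\langle j_k,x_k-p\rangle}{d_k}\Big\}.\tag{10}$$

The objective in (10) is continuous, strictly convex and coercive, so $p_{n+1}$ is well defined. Finding it requires no further values of $A$, $B$ or $F$. In a Hilbert space it is a convex program in the span of $j_1,\dots,j_n$.

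The parameters may depend on the previous steps. We require only that

$$\sup_n\beta_n<\infty,\qquad \tau_n:=\alpha_n\beta_n^{-1}w(1/\alpha_n)\to0.\tag{11}$$

Since $w\ge1$, this implies $\alpha_n\to0$. Conversely, if $\beta_n\equiv1$, then (11) holds for every gauge and every sequence $\alpha_n\to+0$.

The key property of the rule (10) does not depend on how the points $x_n$ are produced.

**Lemma 4.** Let $x_n\in X$, $j_n\in J(x_n-p_n)$ and $d_n>0$ be arbitrary, and let the centres obey (10). Suppose that $h=\sup_nh_n$ is finite at some point. Then $p_n$ converges strongly to the unique minimizer $\bar x$ of $\Phi=\|\cdot\|^2+h$. If in addition

$$d_n(1+\|x_n\|)^{-2}\to0,\tag{12}$$

then $x_n\to\bar x$ and $j_n\to0$ strongly.

**Proof:** The function $\Phi$ is proper, lower semicontinuous, strictly convex and coercive, so $\bar x$ exists and is unique. For $n\ge k$,
$$\|p_{n+1}\|^2+h_k(p_{n+1})\le\|p_{n+1}\|^2+h_n(p_{n+1})\le\Phi(\bar x).$$
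In particular, $\{p_n\}$ is bounded. From any subsequence extract a further one along which $p_n\rightharpoonup p$ and $\|p_n\|\to r\ge\|p\|$. The weak lower semicontinuity of $h_k$ gives $r^2+h_k(p)\le\Phi(\bar x)$ for every $k$. Therefore
$$\Phi(p)\le r^2+h(p)\le\Phi(\bar x).$$
Hence $p=\bar x$ and $r=\|\bar x\|$. By the H-property, the whole sequence $p_n$ converges strongly to $\bar x$.

Put $t_n=\|x_n-p_n\|=\|j_n\|$. The definition of $h$ yields
$$t_n^2-t_n\|p_n-\bar x\|\le\langle j_n,x_n-\bar x\rangle\le h(\bar x)\,d_n.$$
Divide by $(1+t_n)^2$ and note that $1+\|x_n\|\le(1+\|p_n\|)(1+t_n)$. Under (12) we obtain $t_n/(1+t_n)\to0$, that is, $t_n\to0$. ♦

The weights (9) are chosen so that both hypotheses of Lemma 4 can be verified.

**Lemma 5.** Let Assumptions 1, 2 and relations (6), (9), (11) hold, with arbitrary centres $p_n$. Then

$$\langle j_n,x_n-s\rangle\le\psi(s)\,d_n\quad\forall s\in S_w.\tag{13}$$

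If $\{p_n\}$ is bounded, then (12) holds as well.

**Proof:** Let $f\in F(s)$ satisfy (1). Since $x_n\in Q$, we have $\langle f_n,s-x_n\rangle\le\langle f,s-x_n\rangle\le0$. By (6),
$$\beta_n\langle j_n,x_n-s\rangle\le\alpha_n\langle g_n,s-x_n\rangle\le\alpha_n\psi(s)\,w(\|g_n\|)(1+\|x_n\|),$$
which is (13).

If $\{p_n\}$ is bounded, (7) shows that Lemma 1 applies. Together with (6), it gives a constant $K\ge1$ such that $\alpha_n\|g_n\|\le K(1+\|x_n\|)$. A gauge satisfies $w(\lambda t)\le\lambda w(t)$ for $\lambda\ge1$. Consequently
$$w(\|g_n\|)\le K(1+\|x_n\|)\,w(1/\alpha_n),$$
and $d_n\le K\tau_n(1+\|x_n\|)^2$. ♦

We can now prove the main result.

**Theorem 2.** Let Assumptions 1–3 hold, and let $\{x_n\}$ be generated by (5), (9), (10) with parameters satisfying (11). Then $x_n$ converges strongly to a solution $\bar x$ of (1)-(2). In particular, under Assumptions 1, 2 this is true for every gauge whenever the problem has an attained solution.

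Moreover, $\|\bar x\|\le\|s\|$ for each $s\in S$ with $\psi(s)\le1+\|s\|$. Thus $\bar x=\tilde x$ if $\tilde x$ satisfies (4) and $w=w_\omega$, or if $w(0)\ge\|\tilde g\|$ for some $\tilde g\in G(\tilde x)$.

**Proof:** Take $s\in S_w$. By (13),
$$h(s)\le\max\{1+\|s\|,\psi(s)\}<\infty.$$
The first part of Lemma 4 gives $p_n\to\bar x$. The centres are thus bounded, and Lemma 5 provides (12). By the second part of Lemma 4, $x_n\to\bar x$ and $j_n\to0$. Hence $f_n+\alpha_ng_n=-\beta_nj_n\to0$, and Lemma 2 shows that $\bar x\in S$.

If $\psi(s)\le1+\|s\|$, then
$$\|\bar x\|^2+1+\|\bar x\|\le\Phi(\bar x)\le\Phi(s)=\|s\|^2+1+\|s\|,$$
so $\|\bar x\|\le\|s\|$. The last assertion follows from Lemma 3. ♦

A single run of the method can satisfy the parameter conditions of both Theorems 1 and 2: take $\beta_n=1/(n(1+\|p_n\|))$, and then $\alpha_n$ so small that $\tau_n\le1/n$. Another choice covers all power estimates (4) without knowledge of any of them.

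**Corollary 1.** Let Assumptions 1, 2 hold. Run the method with $w(t)=(e+t)/\ln(e+t)$, $\beta_n\equiv1$ and any $\alpha_n\to+0$. If some solution satisfies (4) with $\omega(\sigma)=c\sigma^{-k}$ for some $c,k>0$, then $x_n$ converges strongly to a solution. This is the case whenever $S\ne\emptyset$, the spaces are finite-dimensional, and $A$, $B$ are semialgebraic.

**Proof:** The choice $\sigma=1/\ln(e+t)$ shows that $w_\omega\le Cw$ for a constant $C$. So Assumption 3 follows from Lemma 3(b). In the semialgebraic case fix $s\in S$ and use Euclidean norms. The function
$$\sigma\mapsto\inf\{\|g\|:(z,g)\in\operatorname{Gr}G,\ \|z-s\|<\sigma\}$$
is finite, nonincreasing and semialgebraic. It is therefore $O(\sigma^{-k})$ on $(0,1]$ for some $k$ [4, Section 2.6]. ♦

The same estimates also sharpen the theory of the original scheme (3).

**Theorem 3.** Let Assumptions 1–3 hold and $\tilde x\in\operatorname{cl}S_w$. Let $x_n$ be obtained from (3) with any $q>1$ and with parameters satisfying (11) and $\beta_n\to+0$. Then $x_n\to\tilde x$ strongly.

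**Proof:** Fix $s\in S_w$. Let $u_n$ be obtained from (5) with the same parameters and $p_n\equiv s$, and let $j_n\in J(u_n-s)$ be as in (6). Lemma 5 gives
$$\|u_n-s\|^2=\langle j_n,u_n-s\rangle=o\big((1+\|u_n\|)^2\big).$$
Hence $u_n\to s$ and $j_n\to0$.

Let $k_n\in J_q(x_n)$ be the element occurring in (3). The monotonicity of $F+\alpha_nG$ gives $\langle k_n-j_n,x_n-u_n\rangle\le0$, and so
$$\|x_n\|^q\le\|x_n\|^{q-1}\|u_n\|+\|j_n\|(\|x_n\|+\|u_n\|).$$
It follows that $\limsup\|x_n\|\le\|s\|$. Letting $s\to\tilde x$, we get $\limsup\|x_n\|\le\|\tilde x\|$. Since $\beta_nk_n\to0$, Lemma 2 places every weak cluster point in $S$, so each of them equals $\tilde x$. The H-property completes the proof. ♦

Theorem 4 of [11] is a special case, with $w\equiv1$. So is Theorem 5 of [11], with $w=w_\omega$. Indeed, its hypotheses $\gamma_n/\beta_n\to0$, $\alpha_n\omega(\gamma_n)/\beta_n\to0$ and $\omega(\gamma_n)\to\infty$ give, for large $n$,
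$$\tau_n\le\big(\alpha_n+\gamma_n+\alpha_n\omega(\gamma_n)\big)/\beta_n\to0.$$

## 5. REGULARIZATION OF THE LOWER LEVEL

When $G$ is not maximal, the systems (3) and (5) may have no solution. In that case we regularize the first equation too, and replace Assumption 2 by the following one.

**Assumption 4.** The mappings $A$, $B$ are demicontinuous, $F$ is maximal monotone with $D(F)=X$, and there are $c>0$ and $\gamma\in(0,1]$ such that
$$\operatorname{dist}(x,\Omega)\le c\,(1+\|x\|)\,\|A(x,y)\|^\gamma\quad\forall x\in X,\ y\in Y.$$

This does not imply that $G$ is maximal. For example, let $X=Y=\mathbb R$, and let $(B,A)$ be the gradient of the Moreau envelope of $\max\{x^2,e^{-y}\}$. The infimum of the envelope over $y$ is attained exactly when $x\ne0$. Hence $\Omega=\mathbb R\setminus\{0\}$ and the error bound is trivial, while the domain of $G$ is not an interval.

Let $J_Y$ be the duality mapping of $Y$ with exponent 2. For $\alpha_n,\varepsilon_n>0$ consider

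$$A(x,y)+\varepsilon_nJ_Y(y)\ni0,\qquad\alpha_nB(x,y)+J(x-p_n)+F(x)\ni0.\tag{14}$$

Under Assumptions 1 and 4 this system is solvable. To see this, apply Facts 4, 1 and 2 in $X\times Y$ with the norm $(\|x\|^2+\alpha_n\varepsilon_n\|y\|^2)^{1/2}$. For a solution $(x_n,y_n)$ we have $f_n+\alpha_ng_n+j_n=0$, where $g_n=B(x_n,y_n)$, $f_n\in F(x_n)$ and $j_n\in J(x_n-p_n)$.

**Theorem 4.** Let Assumptions 1 and 4 hold, and let (1)-(2) have an attained solution. Generate $(x_n,y_n)$ by (14) and (10), with $p_1=0$, $d_n=\alpha_n(1+\|x_n\|)^2$, $\alpha_n\to+0$ and $\varepsilon_n\alpha_n^{-2/\gamma}\to0$. Then $x_n$ converges strongly to a solution of (1)-(2), and $A(x_n,y_n)\to0$.

**Proof:** Put $v_n=\|A(x_n,y_n)\|$, so that $\langle A(x_n,y_n),y_n\rangle=-v_n^2/\varepsilon_n$. If $A(z,y)=0$, then Assumption 1 gives

$$\begin{aligned}\langle g_n,z-x_n\rangle&\le\|B(z,y)\|\,\|z-x_n\|+v_n\|y\|-\frac{v_n^2}{\varepsilon_n}\\&\le\|B(z,y)\|\,\|z-x_n\|+\frac{\varepsilon_n}2\|y\|^2-\frac{v_n^2}{2\varepsilon_n}.\end{aligned}\tag{15}$$

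By treating the cases $v_n^\gamma\le\alpha_n(1+\|x_n\|)$ and $v_n^\gamma>\alpha_n(1+\|x_n\|)$ separately, we also find
$$(1+\|x_n\|)v_n^\gamma\le d_n+\alpha_n^{1-2/\gamma}v_n^2.$$
Take $s\in S\cap\Omega$ and $f\in F(s)$ satisfying (1). Then
$$\langle f_n,s-x_n\rangle\le\langle f,s-x_n\rangle\le\|f\|\operatorname{dist}(x_n,\Omega)\le c\|f\|\big(d_n+\alpha_n^{1-2/\gamma}v_n^2\big).$$
Add to this the inequality (15) for $z=s$, multiplied by $\alpha_n$. By the condition on $\varepsilon_n$, there is a constant $K$ such that, for large $n$,

$$\langle j_n,x_n-s\rangle+\frac{\alpha_nv_n^2}{4\varepsilon_n}\le Kd_n.\tag{16}$$

Thus $h(s)<\infty$. Condition (12) holds by the choice of $d_n$, so Lemma 4 gives $x_n\to\bar x$ and $j_n\to0$. Now (16) and $\varepsilon_n/\alpha_n\to0$ imply $v_n\to0$, and the error bound gives $\bar x\in Q$.

For each $z\in\Omega$, (15) yields
$$\limsup_n\langle f_n,x_n-z\rangle=\limsup_n\langle\alpha_ng_n+j_n,z-x_n\rangle\le0.$$
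By Fact 3, a subsequence of $\{f_n\}$ converges weakly to some $\bar f\in F(\bar x)$. Then $\langle\bar f,z-\bar x\rangle\ge0$ for all $z\in\Omega$, and hence for all $z\in Q$. ♦

With $\varepsilon_n=e^{-1/\alpha_n}$, neither $c$ nor $\gamma$ has to be known.

## 6. WHY THE CENTRE HAS TO MOVE

In this section $X=Y=\mathbb R^2$ with the Euclidean norm, and $x=(\xi,\zeta)$. We fix $F=\nabla\phi$, where
$$\phi(x)=\zeta+\tfrac12\max\{\|x\|-2,0\}^2.$$
This mapping is monotone, Lipschitz and coercive, and $S$ is the set of minimizers of $\phi$ on $Q$.

Let $\mathcal G$ be the class of maximal monotone mappings in $\mathbb R^2$ whose domain has interior points. Every $G\in\mathcal G$ arises from the Lipschitz mappings
$$A(x,y)=R(x+y)-x,\qquad B(x,y)=x+y-R(x+y),\qquad R=(I+G)^{-1}.$$
Indeed, $A(x,y)=0$ means $y\in G(x)$, and then $B(x,y)=y$. Since $R$ is firmly nonexpansive, the left side in Assumption 1 is at least $\|A(x,y)-A(x',y')\|^2$. So all these problems satisfy Assumptions 1–3 of [11].

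A *method* assigns a sequence $x_n(G)$ to each $G\in\mathcal G$. Call it *local* if for all $G$ and $n$ there is a bounded set $E\subset\operatorname{Gr}G$ such that $x_n(G')=x_n(G)$ whenever $G'\in\mathcal G$ and $E\subset\operatorname{Gr}G'$. This covers every deterministic procedure in which each approximation depends only on the values of $A$, $B$ on some bounded set. The method of Section 4 with prescribed parameters is local: take $E=\{(x_k,g_k):k\le n\}$.

Let $\mathcal G_0\subset\mathcal G$ consist of the problems with an attained solution. By Theorem 2, our method converges to a solution on all of $\mathcal G_0$. The next theorem is proved by an adversary argument of the kind used in [10].

**Theorem 5.** (a) No local method whose approximations solve (3), with parameters $\alpha_n\to+0$ and $\beta_n\ge0$ that may depend on $G$, converges to a solution for every $G\in\mathcal G_0$.

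(b) No local method converges to $\tilde x$ for every $G\in\mathcal G_0$.

(c) No local method converges to a solution for every $G\in\mathcal G$.

**Proof:** *A family of problems.* Call a continuous nondecreasing function $m$ on $(0,\infty)$ *admissible* if $m=1$ on $(0,1]$, $m(t)\le t$ for $t\ge1$, and $m(t)/t^2$ is nonincreasing. Put $P=\{x:\zeta\ge(1-\xi)^2/2\}$. Let the graph of $G_m$ consist of $P\times\{(1,0)\}$ and the pairs

$$x(r,t)=\Big(1-r,\ \frac{r^2}{2m(t)}\Big),\qquad g(r,t)=\Big(1-\frac{rt}{m(t)},\ -t\Big),\qquad r\in\mathbb R,\ t>0.\tag{17}$$

The vector $g(r,t)-(1,0)$ is an outer normal at $x(r,t)$ to the set $\{\zeta\ge(1-\xi)^2/(2m(t))\}$, which contains $P$. So each pair (17) is monotonically related to $P\times\{(1,0)\}$.

Next take two pairs (17) with $t\le t'$. Write $m=m(t)$, $m'=m(t')$ and $\rho=\sqrt{m'/m}\in[1,t'/t]$. Then
$$\begin{aligned}\langle g-g',x-x'\rangle&=\frac{t+t'}2\Big(\frac{r^2}m+\frac{r'^2}{m'}\Big)-rr'\Big(\frac tm+\frac{t'}{m'}\Big)\\&\ge\frac{|rr'|}{\sqrt{mm'}}\,(\rho-1)\Big(\frac{t'}\rho-t\Big)\ge0.\end{aligned}$$
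Thus $G_m$ is monotone.

To prove maximality, let $(x,g)$ be monotonically related to $\operatorname{Gr}G_m$. On the open lower half-plane, $G_m^{-1}$ is single-valued and continuous. If $g$ lies there, testing at $g+\delta u$ for all $u$ and letting $\delta\to+0$ gives $x=G_m^{-1}(g)$. Otherwise $\nu=g-(1,0)$ has a nonnegative second coordinate, and $\langle\nu,\cdot\rangle$ is bounded above on $P$. This forces $\nu=0$. The pairs (17) with $t=1$ then place $x$ in every supporting half-plane of $P$, so $x\in P$.

The point $s=(1,0)\in P$ minimizes $\phi$ on the half-plane $\{\zeta\ge0\}$, which contains $Q$. Hence $G_m\in\mathcal G_0$.

*Proof of (a) and (b).* Say that $m$ is of type I if it is eventually constant, and of type II if $m(t)=t$ for large $t$.

For type I, the set $Q$ meets the line $\zeta=0$ only at $s$, so $S=\{s\}$.

For type II, $x(1,t)\to0$ as $t\to\infty$, so $\tilde x=0$. Further, any solution of (3) satisfies $\alpha g+\lambda x+(0,1)=0$ with $g\in G_m(x)$ and some $\lambda\ge0$. The second coordinate shows that $(x,g)$ is a pair (17) with $t\ge1/\alpha$. For small $\alpha$ we therefore have $m(t)=t$. The first coordinate then reads $(\alpha+\lambda)\xi=0$, so $\xi=0$.

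Suppose that a method contradicts (a) or (b). In either case, the first coordinate of $x_n(G_m)$ tends to $1$ for type I and to $0$ for type II.

An admissible $m$ can be converted to either type without changing it on $(0,T]$, where $T\ge1$. For $t>T$, use the constant $m(T)$ or the function $\min\{t,m(T)t^2/T^2\}$. We construct functions $m_k$ of alternating types as follows. Given $m_k$, choose $n_k>n_{k-1}$ so that the first coordinate of $x_{n_k}(G_{m_k})$ is within $1/4$ of its limit. The bounded set supplied by locality involves only pairs (17) with $t\le T_k$, where we may take $T_k\ge T_{k-1}+1$ (with $n_0=T_0=0$). Let $m_{k+1}$ be of the other type and equal to $m_k$ on $(0,T_k]$.

The limit $m=\lim m_k$ is admissible, and $x_{n_k}(G_m)=x_{n_k}(G_{m_k})$ for all $k$. So $x_n(G_m)$ diverges, a contradiction.

*Proof of (c).* Suppose that such a method exists. We construct increasing bounded monotone sets $E_k$ whose first components lie in $[0,1]\times[2^{-k},1]$. Let $E_1$ consist of three non-collinear points of $[0,1]\times[1/2,1]$, each paired with $0$.

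Given $E_k$, put $a_k=(i_k,2^{-k-1})$, where $i_k\in\{0,1\}$ is the parity of $k$. For large $T$ and all $(z,g)\in E_k$,
$$\langle(0,-T)-g,a_k-z\rangle\ge2^{-k-1}T-2\|g\|\ge0.$$
Add the pair $(a_k,(0,-T))$ to $E_k$ and extend the result to a maximal monotone $G_k$ by Fact 5. Then $G_k\in\mathcal G$ by Fact 3, and $a_k$ is the only solution of the corresponding problem. Choose $n_k>n_{k-1}$ with $\|x_{n_k}(G_k)-a_k\|<1/4$. Obtain $E_{k+1}$ by adding to $E_k$ the bounded subset of $\operatorname{Gr}G_k$ supplied by locality.

Any maximal monotone extension $G$ of $\bigcup_kE_k$ belongs to $\mathcal G$ and satisfies $x_{n_k}(G)=x_{n_k}(G_k)$ for all $k$. Hence $x_n(G)$ diverges, a contradiction. ♦

So, among local methods, the centre in Theorem 2 cannot be kept at the origin, the limit cannot always be the solution of least norm, and Assumption 3 cannot be reduced to $S\ne\emptyset$.
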